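\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\mf}{\text{max-flow}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}
\title{Communicating a linear function to many terminals: can the multicast conditions be relaxed?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider directed acyclic networks with unit capacity edges in which arbitrarily many terminals want the same linear function of independent sources, the function being injective in each source. The max-flow conditions for multicasting the sources always suffice. For the sum of two symbols, weaker conditions are known to suffice. We show that, up to scaling, no other linear function has this property: if any one multicast inequality is lowered by one, some network has capacity below one, even under nonlinear codes with vanishing error. For scalar linear codes we determine all sufficient conditions. With the same exception, lower bounds on the flows from sets of sources to each terminal guarantee a solution if and only if they imply the multicast conditions. In particular, exactly $m$ edge disjoint paths per source terminal pair are needed to guarantee a scalar linear code for the sum of $m\geq3$ symbols.
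\end{abstract}
\begin{IEEEkeywords}
network coding, function computation, sum-networks, multicast.
\end{IEEEkeywords}

\section{Introduction}

We study how much connectivity a network must have if a linear function of its sources is to reach all of its terminals. One can always multicast the sources and let each terminal evaluate the function. The max-flow conditions for doing so \cite{al,lc,km} are checked one terminal at a time, and they do not become more demanding as terminals are added.

Ramamoorthy and Langberg \cite{r08,rl} showed that the sum $X_1+X_2$ of two symbols has a guarantee of the same kind at a lower price. One path from each source to each terminal is enough, even if the two paths to a terminal share an edge. They also showed that two edge disjoint paths per pair are enough for three sources and three terminals, where multicast would ask for three.

These results suggest that linear functions might have their own multicast theorems, with max-flow requirements reflecting the fact that a function carries less information than its arguments. We therefore ask: {\em which linear functions can be guaranteed, for any number of terminals, by less than the multicast conditions?} The answer is that the sum of two symbols is the only one.

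\subsection{Main Contributions}
Source $s_i$, $1\leq i\leq m$, holds $r_i$ symbols, and the desired linear function is injective in each source. Write $r(B)=\sum_{i\in B}r_i$. The multicast conditions require
\begin{equation}
\label{eq:mc}
\mf(B-t)\geq r(B)
\end{equation}
for every set $B$ of sources and every terminal $t$. We call the function {\em exceptional} if it is a weighted sum of two sources of one symbol each. In the following, networks are directed and acyclic, and the number of terminals is unrestricted.
\begin{itemize}
\item[i)] {\it No multicast inequality can be relaxed, under any code.}\\
For every non-exceptional function over a finite field and every nonempty set $A$ of sources, there is a network that satisfies (\ref{eq:mc}) for all $B\neq A$, misses it by at most one at $B=A$, and has capacity below one.
\item[ii)] {\it Characterization of the sufficient conditions for scalar linear codes.}\\
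One might hope to make up for a deficit at one set by a surplus at others. For scalar linear codes and non-exceptional functions this is impossible. A list of lower bounds on the values $\mf(B-t)$ guarantees a solution exactly when it implies (\ref{eq:mc}).
\item[iii)] {\it Exact connectivity requirements for sums under scalar linear codes.}\\
For the sum of $m\geq3$ symbols, the least number of edge disjoint paths per pair that guarantees a solution is $m$. For the componentwise sum of $m$ vectors of length $r$ it is $mr$, unless $(m,r)=(2,1)$.
\end{itemize}

Section \ref{sec:back} reviews earlier work and Section \ref{sec:model} fixes the model. Contribution i) is proved in Section \ref{sec:all}, and contributions ii) and iii) in Section \ref{sec:lin}. Section \ref{sec:disc} lists what remains open.

\section{Background and Related Work}
\label{sec:back}

The conditions (\ref{eq:mc}) are necessary and sufficient for multicast \cite{al}, and scalar linear codes over a large field suffice \cite{lc,km}. For a single terminal, Appuswamy and Franceschetti \cite{af} studied the linear functions for which the cut-set condition ensures a linear solution. Our question concerns guarantees that hold however many terminals there are.

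Besides the two positive results above, \cite{rl} contains two negative ones. One path per pair does not suffice for three sources and three terminals; the same network was found independently by Rai and Dey (see \cite{rd}). Two paths per pair do not suffice for a scalar linear code to add two vectors of length two. More sources and terminals, and vector sources in general, are left open there.

Rai and Dey \cite{rd} related sum-networks to multiple unicast networks and proved that linear solutions survive reversal of the network. Shenvi and Dey \cite{sd} characterized solvability for three sources and three terminals, and Song et al.\ \cite{song} did so for a class of networks with three sources and any number of terminals. Rai, Dey and Shenvi \cite{rds} derived lower bounds on capacity by time sharing.

The work closest to ours concerns the failure of pairwise connectivity conditions. Rai and Das \cite{rdas} showed that two paths per pair do not guarantee the sum in general. Tripathy and Ramamoorthy \cite{tr} showed that no fixed number of paths does, by letting the numbers of sources and terminals grow. To our knowledge, the exact requirement with unrestricted terminals was not known for any $m\geq3$.

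We use several standard devices. The entropy argument in Section \ref{sec:all} is an instance of the polymatroid outer bound \cite{yeung}. In Section \ref{sec:lin}, the terminals that read all subsets of a given size come from combination networks \cite{ny}, and the greedy selection is the simplest case of Rado's theorem on independent transversals \cite{rado}. The last step of that section reuses the three-source counter-example of \cite{rl,rd}.

\section{Network coding model}
\label{sec:model}

A network is a finite directed acyclic multigraph with unit capacity edges. Its sources $s_1,\dots,s_m$ have no incoming edges, and its terminals have no outgoing edges. Let $[m]=\{1,\dots,m\}$. For nonempty $B\subseteq[m]$, $\mf(B-t)$ is the largest number of edge disjoint paths from $\{s_i:i\in B\}$ to $t$.

Source $s_i$ holds $X_i\in F^{r_i}$, where $F$ is a field and $r_i\geq1$. Put $R=r([m])$. We write $X_B=(X_i)_{i\in B}$, $X=X_{[m]}$ and $X_{-i}=X_{[m]\setminus\{i\}}$. Every terminal wants
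\[
Z=TX=T_1X_1+\dots+T_mX_m .
\]
Throughout, {\em each matrix $T_i$ has full column rank $r_i$}. This is a normalization, since a source can be replaced by the part of it on which $Z$ depends. In this notation, $T$ is exceptional when $m=2$ and $\rank T=1$.

We consider two classes of codes.
\begin{itemize}
\item In a {\em scalar linear code}, each edge carries one symbol of an extension field of $F$. The symbol is a linear combination of those available at the tail of the edge, so it is a linear form in $X$. The code is a solution if each row of $T$ lies in the span of the forms entering each terminal.
\item For {\em arbitrary codes} we take $F$ finite and the sources independent and uniform. An $(L,N)$ code encodes $L$ independent copies of $X$. Each edge carries $N$ symbols of $F$, given by any function of the data at its tail. The {\em capacity} is the supremum of the limits of $L/N$ over sequences of codes whose error probability tends to zero.
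\end{itemize}

\begin{definition}
A {\em flow condition} is a function $\varphi$ from the nonempty subsets of $[m]$ to the nonnegative integers that is nondecreasing under inclusion. A network satisfies $\varphi$ if $\mf(B-t)\geq\varphi(B)$ for all $B$ and all terminals $t$.
\end{definition}

Requiring $\varphi$ to be nondecreasing loses nothing, because max-flows are nondecreasing in $B$. For instance, asking for $k_i$ edge disjoint paths from $s_i$ to each terminal is the condition $\varphi(B)=\max_{i\in B}k_i$.

We use the multicast theorem in the following form \cite{km}. If (\ref{eq:mc}) holds for all $B$ and $t$, then over a sufficiently large extension of $F$ some scalar linear code delivers $X$ to every terminal.

Our networks depend on an integer $K$ and are built as follows. A {\em link} is an edge with two new end nodes, whose head has no other incoming edge. A node {\em reads} a link if an edge runs from the head of the link to the node. A node is {\em attached} to $s_i$ if $K$ parallel edges run from $s_i$ to it. When we say that a link reads or is attached to something, we refer to its tail. A link and the signal on it have the same name.

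\section{Insufficiency of relaxed multicast conditions under arbitrary codes}
\label{sec:all}

The main result of this section is the following.

\begin{theorem}
\label{thm:all}
Let $F$ be finite and $T$ non-exceptional. Let $A\subseteq[m]$ be nonempty and let $K\geq R$. There is a network with at most $2K+m$ terminals whose capacity is below one, and in which every terminal $t$ satisfies
\begin{equation}
\label{eq:relaxed}
\mf(B-t)\geq
\begin{cases}
r(B) & \text{if } B\subsetneq A,\\
r(A)-1 & \text{if } B=A,\\
K & \text{if } B\not\subseteq A.
\end{cases}
\end{equation}
\end{theorem}

\begin{remark}
Every flow condition $\varphi$ with $\varphi\leq r$ and $\varphi\neq r$ is satisfied by one of these networks. For the sum of $m\geq3$ symbols, the choice $|A|=2$ also strengthens the counter-example of \cite{rl}. If two sources are promised only one path to each terminal, no number of paths from the other sources guarantees the sum.
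\end{remark}

The proof has three steps. A terminal that is one edge short forces every link placed in a certain position to be a function of one fixed collection of variables. We then produce links that are independent of this collection. Finally, a link in the special position that reads one of the independent links has to discard it, and this cuts off a source from another terminal.

\subsection{Limiting entropies}
Suppose that a network built from links has capacity at least one. Take codes with error probability tending to zero and $\liminf L/N\geq1$. Consider the joint entropies of the sources, the links and $Z$, divided by $L\log|F|$. These finitely many numbers lie in $[0,R]$, so they converge along a subsequence. Their limit $h$ is monotone and submodular.

Put $h(U'|U)=h(U,U')-h(U)$, and write $U\to U'$ if $h(U'|U)=0$. The chain rule holds, conditioning does not increase $h$, and the relation $\to$ is transitive. We also have the following properties.
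\begin{itemize}
\item $h(X_B)=r(B)$, $h(Z)=\rank T$ and $X\to Z$. Since $T_i$ is injective, $(Z,X_{-i})\to X_i$.
\item Every link $e$ has $h(e)\leq1$. It is determined, in the sense of $\to$, by the links it reads and the sources it is attached to.
\item By Fano's inequality, the links that a terminal reads and the sources it is attached to determine $Z$.
\end{itemize}
It is enough to construct a network for which no such $h$ exists.

\begin{claim}
\label{cl:source}
Suppose that a terminal is not attached to $s_i$, and let $D$ be the set of links it reads. Then $h(D|X_{-i})=r_i$. If also $(X_i,X_B)\to D$ for some $B\not\ni i$, then $(D,X_B)\to X_i$.
\end{claim}
\begin{IEEEproof}
We have $(D,X_{-i})\to Z$, and hence $(D,X_{-i})\to X$. As $X\to D$, this gives $h(D|X_{-i})=h(X|X_{-i})=r_i$. Under the additional hypothesis,
\[
h(X_i|D,X_B)=r_i-h(D|X_B)\leq r_i-h(D|X_{-i})=0 .
\]
\end{IEEEproof}

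Two cases of Theorem \ref{thm:all} need only one terminal. If $A=\{i\}$, let the terminal read $r_i-1$ links attached to $s_i$, and attach it to all other sources. Claim \ref{cl:source} gives the contradiction $r_i\leq r_i-1$. If $m=|A|=2$ and $r_1=r_2=1$, then $\rank T=2$, and a terminal reading one link attached to both sources cannot determine $Z$. We exclude these two cases from now on.

\subsection{Construction}
Choose indices $c,p,d\in A$ and $q\in[m]$ as follows.
\begin{itemize}
\item[a)] If $|A|\geq3$, let $c,p,d$ be distinct and let $q=c$.
\item[b)] If $|A|=2<m$, let $A=\{c,p\}$, $d=c$ and $q\notin A$.
\item[c)] If $|A|=m=2$, let $A=\{c,p\}$ with $r_c\geq2$, and let $d=q=c$.
\end{itemize}
Put $A'=A\setminus\{c,p\}$. The network has the following links:
\begin{itemize}
\item for $i\in A$, a set $P_i$ of $r_i-1$ links attached to $s_i$;
\item for $i\in A'$, a link $g_i$ attached to $s_c$ and $s_i$;
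\item a link $g$ attached to $s_p$ and $s_d$;
\item for $\ell\in[K]$, a link $y_\ell$ attached to $s_c$ and $s_q$ (which may coincide), and a link $o_\ell$ that reads $g$ and $y_\ell$.
\end{itemize}
Let $W$ consist of the links in all the sets $P_i$, the links $g_i$ for $i\in A'$, and the sources outside $A$. It contains $r(A)-2$ links, so
\begin{equation}
\label{eq:W}
h(W)\leq R-2 .
\end{equation}
There are $2K+|A|$ terminals, of four types.
\begin{enumerate}
\item For each $o\in\{g,o_1,\dots,o_K\}$, a terminal reads $o$ and the links in $W$. It is attached to all sources outside $A$.
\item For each $i\in A'$, a terminal reads $P_i$ and $g_i$. It is attached to all sources except $s_i$.
\item For each $\ell$, a terminal reads $P_c$ and $y_\ell$. It is attached to all sources except $s_c$.
\item One terminal reads $o_1,\dots,o_K$. It is attached to all sources except $s_q$.
\end{enumerate}

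We check (\ref{eq:relaxed}). A terminal of type 2 or 3 has $r_i$ edge disjoint paths from the one source $s_i$ to which it is not attached, and $\{i\}\subsetneq A$. It has $K\geq R$ such paths from every other source. The terminal of type 4 has $K$ from every source.

Now consider type 1. The pairs $\{c,i\}$, $i\in A'$, together with $\{p,d\}$, form a spanning tree on $A$. Its edges correspond to the links $g_i$ and $g$. Given $B\subsetneq A$, root the tree at a vertex outside $B$. Each $i\in B$ sends $r_i-1$ paths through $P_i$, and one through the link corresponding to the tree edge to its parent. A path through $g$ continues through $o$ if $o\neq g$. These $r(B)$ paths are edge disjoint. For $B=A$, any root gives $r(A)-1$ paths in the same way. A set $B\not\subseteq A$ has $K$ direct edges.

\subsection{Proof of Theorem \ref{thm:all}}

\begin{claim}
\label{cl:fixed}
We have $(W,Z)\to(g,o_1,\dots,o_K)$ and $h(W,Z)\leq R-1$.
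\end{claim}
\begin{IEEEproof}
Since $(P_p,X_{-p})\to W$ and $(Z,X_{-p})\to X_p$,
\[
h(Z|W)\geq h(Z|P_p,X_{-p})\geq h(X_p|P_p,X_{-p})\geq1 .
\]
Let $o\in\{g,o_1,\dots,o_K\}$. Its terminal of type 1 gives $(W,o)\to Z$. Hence
\[
h(W,Z,o)=h(W,o)\leq h(W)+1\leq h(W,Z).
\]
By monotonicity, equality holds throughout. Thus $(W,Z)\to o$, and the bound on $h(W,Z)$ follows from (\ref{eq:W}).
\end{IEEEproof}

\begin{claim}
\label{cl:indep}
For every $\ell$, $h(y_\ell|W,Z)\geq1$.
\end{claim}
\begin{IEEEproof}
Either $q=c$ or $X_q$ belongs to $W$. Claim \ref{cl:source}, applied to a terminal of type 3 with $B=\{q\}\setminus\{c\}$, therefore gives $(W,y_\ell)\to X_c$. Applied to type 2 with $B=\{c\}$, it gives $(W,X_c)\to X_i$ for all $i\in A'$. So $(W,y_\ell)\to X_{-p}$, and $(W,Z,y_\ell)\to X$. Thus $h(W,Z,y_\ell)=R$, while $h(W,Z)\leq R-1$.
\end{IEEEproof}

Since $(g,y_\ell)\to o_\ell$, the chain rule and Claims \ref{cl:fixed} and \ref{cl:indep} give
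\begin{align*}
1\geq h(y_\ell|g)&=h(o_\ell|g)+h(y_\ell|g,o_\ell)\\
&\geq h(o_\ell|g)+h(y_\ell|W,Z)\\
&\geq h(o_\ell|g)+1 .
\end{align*}
Therefore $g\to o_\ell$ for every $\ell$. Claim \ref{cl:source}, applied to the terminal of type 4, now yields
\[
r_q=h(o_1,\dots,o_K|X_{-q})\leq h(g|X_{-q}).
\]
In cases a) and b) we have $q\notin\{p,d\}$, so the right side is zero. In case c) it is at most one, whereas $r_q\geq2$. Each case is a contradiction. \hfill$\blacksquare$

\section{Case of scalar linear codes}
\label{sec:lin}

Theorem \ref{thm:all} does not cover conditions that ask for more than (\ref{eq:mc}) on the subsets of $A$. The main example is the condition of $m-1$ paths per pair for the sum of $m$ symbols. It is the condition used in both positive results of \cite{rl} described in the introduction. For scalar linear codes we can treat every flow condition.

\begin{theorem}
\label{thm:lin}
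Let $A\subseteq[m]$ be nonempty, $k=r(A)-1$ and $K\geq\max\{k,1\}$. There is a network, depending only on $r_1,\dots,r_m$, $A$ and $K$, in which every terminal $t$ satisfies
\[
\mf(s_i-t)\geq
\begin{cases}
k&\text{if } i\in A,\\
K&\text{if } i\notin A,
\end{cases}
\]
and in which no non-exceptional $T$ has a scalar linear solution over any field.
\end{theorem}

We take $k$ copies of one subnetwork, called a block. The terminals with only $k$ paths force the outputs of some block to have a common nonzero root. Within that block, certain links must then discard one of their two inputs. As a result, terminals with $K$ paths are in effect served through a single link, and we are back in the unit-connected counter-example of \cite{rl,rd}.

We repeatedly use the following property of a linear solution:
\begin{itemize}
\item[$(*)$] If all forms entering some terminal vanish at an input $x$, then $Tx=0$.
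\end{itemize}
If $A=\{i\}$, take the one-terminal network of Section \ref{sec:all}. Its $r_i-1$ forms in $X_i$ have a common nonzero root, which contradicts $(*)$. We thus assume $|A|\geq2$, so that $k\geq1$.

\subsection{Construction}
A {\em block} has three layers of links.
\begin{itemize}
\item For $i\in[m]$ and $\ell\in[2K-1]$, the link $a_{i,\ell}$ is attached to all sources except $s_i$.
\item The link $e_1$ reads $a_{1,1}$ and is attached to $s_1$. The link $e_2$ reads $a_{2,1}$ and is attached to $s_2$. The link $e_3$ reads $a_{1,1}$ and $a_{2,1}$.
\item For $j\in[3]$ and all $i,\ell$, the link $b_{j,i,\ell}$ reads $e_j$ and $a_{i,\ell}$.
\end{itemize}
The links $e_j$ and $b_{j,i,\ell}$ are the {\em outputs} of the block. Every output is reachable from every source.

The network consists of $k$ blocks that share only the sources, together with the following terminals. Here $J$ ranges over the $K$-element subsets of $[2K-1]$.
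\begin{enumerate}
\item In each block, for all $i$ and $J$, a terminal reads the links $a_{i,\ell}$, $\ell\in J$, and is attached to $s_i$.
\item In each block, for all $j$, $i$ and $J$, a terminal reads the links $b_{j,i,\ell}$, $\ell\in J$, and is attached to $s_i$.
\item In each block, one terminal reads all the outputs.
\item For every choice of one output from each block, a terminal reads the $k$ chosen links and is attached to all sources outside $A$.
\end{enumerate}
A terminal of type 1, 2 or 3 has $K$ edge disjoint paths from each source, either directly or through $K$ different links $a_{i,\ell}$. A terminal of type 4 has one path from each source through each block, and $K$ direct edges from each source outside $A$. The required flows are therefore present.

\subsection{Proof of Theorem \ref{thm:lin}}
Suppose that there is a scalar linear solution. All vectors and forms below are over the field of this solution. Let $V_i$ be the space of forms that involve only $X_i$.

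\begin{claim}
\label{cl:root}
There are a block and an input $\lambda\neq0$ such that all outputs of the block vanish at $\lambda$.
\end{claim}
\begin{IEEEproof}
Let $U$ be the space of inputs that are zero outside $A$. It has dimension $k+1$, and some row $z$ of $T$ is nonzero on $U$. If the claim fails, the outputs of each block, restricted to $U$, span all forms on $U$. We can then choose an output $o_n$ of the $n$th block, for $n=1,\dots,k$ in turn, so that $z,o_1,\dots,o_k$ are linearly independent on $U$. Hence some $x\in U$ has $z(x)=1$ and $o_1(x)=\dots=o_k(x)=0$. This violates $(*)$ at a terminal of type 4.
\end{IEEEproof}

We work in this block from now on. Its terminal of type 3 gives $T\lambda=0$. Since each $T_i$ is injective, at least two of the components $\lambda_1,\dots,\lambda_m$ are nonzero.

\begin{claim}
\label{cl:single}
If $\lambda_i\neq0$, then for each $j\in[3]$ all rows of $T$ lie in $\langle e_j\rangle+V_i$.
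\end{claim}
\begin{IEEEproof}
Let $\mu$ be $\lambda$ with its $i$th component replaced by zero. Then $T\mu=-T_i\lambda_i\neq0$, and $a_{i,\ell}(\mu)=a_{i,\ell}(\lambda)$ for every $\ell$. If $K$ of these values were zero, a terminal of type 1 would violate $(*)$ at $\mu$. So there is a $K$-element set $J$ with $a_{i,\ell}(\lambda)\neq0$ for all $\ell\in J$.

For $\ell\in J$, write $b_{j,i,\ell}=\alpha e_j+\beta a_{i,\ell}$. Both $b_{j,i,\ell}$ and $e_j$ vanish at $\lambda$, so $\beta=0$. All forms entering the terminal of type 2 with indices $j,i,J$ therefore lie in $\langle e_j\rangle+V_i$.
\end{IEEEproof}

\subsubsection{Case $m=2$}
Claim \ref{cl:single} holds for $i=1$ and for $i=2$. Thus $T_2$ and $T_1$ have rank one, that is, $r_1=r_2=1$. As $T\lambda=0$, we get $\rank T=1$, and $T$ is exceptional.

\subsubsection{Case $m\geq3$}
Choose $i\neq i'$ with $\lambda_i,\lambda_{i'}\neq0$, and choose $p\notin\{i,i'\}$. Fix $j$. By Claim \ref{cl:single}, each row $z$ of $T$ can be written as
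\[
z=\alpha e_j+v=\alpha'e_j+v',\qquad v\in V_i,\ v'\in V_{i'} .
\]
Since $T_p\neq0$, the $V_p$-component of $e_j$ is nonzero. Comparing $V_p$-components gives $\alpha=\alpha'$. Then $v=v'$ lies in $V_i\cap V_{i'}=\{0\}$.

Every row of $T$ is thus a multiple of $e_j$, for each $j$. It follows that $\rank T=1$ and that all $r_i$ equal one. Moreover, $e_1,e_2,e_3$ are nonzero multiples of one form $z=\sum_nz_nX_n$ in which every $z_n$ is nonzero.

We have $e_1\in\langle a_{1,1}\rangle+V_1$, and $a_{1,1}$ does not involve $X_1$. Hence $a_{1,1}$ is a nonzero multiple of $z-z_1X_1$. In the same way, $a_{2,1}$ is a nonzero multiple of $z-z_2X_2$. The link $e_3$ now gives
\[
z=\alpha(z-z_1X_1)+\beta(z-z_2X_2)
\]
for some $\alpha,\beta$. The coefficients of $X_1$, $X_2$ and $X_3$ yield $\beta=1$, $\alpha=1$ and $\alpha+\beta=1$. This is impossible in every field. \hfill$\blacksquare$

\subsection{The sufficient conditions}
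Call a flow condition {\em sufficient} if every network satisfying it has a scalar linear solution over some extension of $F$.

\begin{corollary}
\label{cor:char}
For non-exceptional $T$, a flow condition $\varphi$ is sufficient if and only if $\varphi(B)\geq r(B)$ for all nonempty $B$.
\end{corollary}
\begin{IEEEproof}
One direction is the multicast theorem. For the other, suppose $\varphi(A)\leq r(A)-1$, and apply Theorem \ref{thm:lin} with $K=\max\{R,\varphi([m])\}$. A set $B\subseteq A$ has flow at least $r(A)-1\geq\varphi(A)\geq\varphi(B)$ to each terminal. Any other set has flow at least $K\geq\varphi(B)$. So the network satisfies $\varphi$ and has no solution.
\end{IEEEproof}

\begin{corollary}
\label{cor:sum}
The following hold for scalar linear codes.
\begin{itemize}
\item[a)] Consider the sum of $m\geq3$ symbols, and let $k_1\leq\dots\leq k_m$. Requiring $k_i$ edge disjoint paths from $s_i$ to each terminal is sufficient if and only if $k_i\geq i$ for all $i$.
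\item[b)] Consider the sum of $m$ vectors of length $r$, with $(m,r)\neq(2,1)$. Requiring $k$ edge disjoint paths per pair is sufficient if and only if $k\geq mr$.
\item[c)] With $n\geq3$ terminals and an unrestricted number of one-symbol sources, $k$ edge disjoint paths per pair guarantee the sum if and only if $k\geq n$.
\end{itemize}
\end{corollary}
\begin{IEEEproof}
For a) and b), apply Corollary \ref{cor:char} to $\varphi(B)=\max_{i\in B}k_i$ and to $\varphi(B)=k$. A sum-network has a scalar linear solution over a field if and only if its reverse does \cite{rd}. Reversal exchanges sources and terminals and preserves pairwise max-flows, so c) follows from b) with $r=1$.
\end{IEEEproof}

For $m=3$ and $k=K=2$, the construction has $2\cdot37+30^2=974$ terminals. Thus the linear two-path guarantee of \cite{rl} does not extend to three sources and arbitrarily many terminals. For the sum of two vectors of length two, where \cite{rl} ruled out two paths per pair, the exact requirement with unrestricted terminals is four.

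\begin{remark}
One layer of links, as in the constructions of \cite{tr}, cannot show that $m-1$ paths fail for the sum of $m\geq2$ symbols. Suppose that no link reads another, and regard each direct edge as a link attached to one source. Let the links attached to all sources carry the sum, and let the others carry generic forms. Consider a terminal that reads no link of the first kind. It reads at least $m-1$ links attached to each source, and hence at least $m$ links in total. By Hall's theorem the sources can be matched to distinct links, so over a large field the terminal recovers all of them.
\end{remark}

\section{Discussion and Future Work}
\label{sec:disc}

The two-source theorem of \cite{r08,rl} has no analogue for any other linear function. When the number of terminals is unrestricted, no multicast inequality can be lowered on its own under any code. Under scalar linear codes, none can be traded against the others either. The following questions are not settled here.
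\begin{itemize}
\item We proved Theorem \ref{thm:lin} and its corollaries only for scalar linear codes. The selection in Claim \ref{cl:root} uses the fact that a link carries a single form. In particular, we do not know whether two paths per pair guarantee the sum of three symbols when vector or nonlinear codes are allowed.
\item With $K=R$, Theorem \ref{thm:all} uses at most $3R$ terminals. In contrast, Theorem \ref{thm:lin} uses $2^{O(m\log m)}$ terminals to rule out $m-1$ paths for the sum of $m$ symbols. We do not know whether polynomially many are enough.
\item A flow condition treats the terminals one at a time. Conditions on the flows to {\em sets} of terminals are more expressive, and the sufficient ones remain to be characterized.
\end{itemize}

\end{document}
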